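# On the Optimality of the Dedieu–Shub Bound for the Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedieu and Shub follow an eigenpair along a segment of matrix pairs, of spectral norm at most 1, Frobenius length $\ell$ and condition number at most $\mu$, in $\lceil C\mu^2\ell\rceil$ bihomogeneous Newton steps. We study the worst case over all matrix sizes, with the iterates required to stay near the path as in their analysis. For large $\mu$ and $C\mu^{-2}\le\ell\le(\log\mu)^{-3}$, their bound is attained up to a constant, even when a single matrix entry varies. In this range the same lower bound holds for every deterministic algorithm that finds the continued eigenvalue to accuracy $1/\mu$ by querying Newton steps, linear solves and matrix-vector products. Randomization saves at most a factor $O(\log\mu)$. For $\ell=1$ the worst-case number of Newton steps is at least $c\mu^2/\log^3\mu$, but it is $o(\mu^2)$.

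## 1. Introduction and Main Results.

### Section 1.1. Introduction.

Complexity bounds for path-following usually contain the square of a condition number. One factor bounds the speed of the solution, and the other bounds the inverse radius of its Newton basin. For eigenvalues along a straight segment, this looks wasteful. An eigenvalue lives on a sphere of fixed size, so it can keep a high speed only by repeatedly passing close to its earlier positions. It must do so without making its eigenvector too ill-conditioned. We show that this is possible, and we locate the limit up to a power of a logarithm.

We work in the setting of Dedieu and Shub [7, Section 1.6]. Let
$$(A_t,B_t)=(1-t)(A_0,B_0)+t(A_1,B_1),\qquad 0\le t\le1,$$
be a segment of pairs of complex $n\times n$ matrices. For $\omega=(\alpha,\beta)\in\mathbb C^2$ and $x\in\mathbb C^n$ put
$$P_t(\omega)=\beta A_t-\alpha B_t,\qquad F_t(\omega,x)=P_t(\omega)x.$$
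Eigenpairs are the zeros of $F_t$ in $\mathbb P(\mathbb C^2)\times\mathbb P(\mathbb C^n)$. We write $d_R$ for the Riemannian distance on this product and on its factors. The bihomogeneous Newton map is $N_t(\omega,x)=(\omega+\dot\omega,x+\dot x)$, where
$$P_t(\dot\omega)x+P_t(\omega)\dot x=-P_t(\omega)x,\qquad \dot\omega\perp\omega,\quad \dot x\perp x. \tag{1}$$
It is defined when (1) has a unique solution.

At an eigenpair $\zeta=(\omega,x)$ with unit representatives, let $J$ be the restriction of $DF_t(\zeta)$ to $\omega^\perp\times x^\perp$. The condition number is $\|J^{-1}\|$. It is finite exactly at the simple eigenvalues of regular pairs. Since $F_t$ is bilinear,
$$\gamma(F_t,\zeta)=\max\left(1,\tfrac12\|J^{-1}D^2F_t\|\right).$$

**Definition 1.** The class $\mathcal S(\mu,\ell)$ consists of the segments, of any size $n$, together with a continuous path of eigenpairs $\zeta_t=(\omega_t,x_t)$, such that

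1. $\|A_t\|^2+\|B_t\|^2\le1$ for $t=0,1$, and hence for all $t$,
2. $\|A_1-A_0\|_F^2+\|B_1-B_0\|_F^2\le\ell^2$,
3. the condition number of $\zeta_t$ is at most $\mu$ for all $t$.

Unmarked matrix norms are spectral norms, and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 2.** Fix $0<\delta\le1$. A subdivision $0=t_0<\dots<t_p=1$ is *admissible* if the points $z_0=\zeta_0$, $z_{j+1}=N_{t_{j+1}}(z_j)$ are defined and satisfy
$$d_R(z_j,\zeta_{t_j})\,\gamma(F_{t_j},\zeta_{t_j})\le\delta. \tag{2}$$
We denote by $p(\mu,\ell)$ the supremum, over $\mathcal S(\mu,\ell)$, of the least $p$ for which an admissible subdivision exists.

Condition (2) is the conclusion of [7, Theorem 5]. In this language, [7, Theorem 6] gives $p(\mu,\ell)\le\lceil C_\delta\mu^2\ell\rceil$.

Below, $c$ and $C$ are positive absolute constants whose values may change from line to line, and
$$\Phi(\mu,\ell)=\mu^2\min\left(\ell,(\log\mu)^{-3}\right).$$

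### Section 1.2. A Lower Bound for Newton Path-Following.

**Theorem 1.** *Let $\mu\ge C$ and $\mu^2\ell\ge C$. There is a path in $\mathcal S(\mu,\ell)$, of size $n\le\mu^2$, for which every admissible subdivision satisfies*
$$p\ge c\,\Phi(\mu,\ell).$$
*For this path $B_0=B_1$, and $A_1-A_0$ has one nonzero entry. The bound remains true if, before each step, $z_j$ may be replaced by any point satisfying (2).*

**Corollary 1.** *If $\mu\ge C$ and $C\mu^{-2}\le\ell\le(\log\mu)^{-3}$, then*
$$c\,\mu^2\ell\le p(\mu,\ell)\le C_\delta\,\mu^2\ell.$$
*Moreover, for each fixed $\ell>0$, the exponent 2 in the upper bound cannot be lowered.*

Bounds quadratic in $\mu$ originate with Shub and Smale [12]. Shub [11] refined them by using the length of the path in the condition metric. Integral bounds for the eigenvalue problem, with a different normalization, are due to Armentano [2], Bürgisser and Cucker [6], and Armentano, Beltrán, Bürgisser, Cucker and Shub [3]. Such refinements cannot lower the worst case in Corollary 1, because our example has $\int\gamma\|\dot\zeta_t\|\,dt\ge c\Phi$.

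The closest lower bounds known to us are those of Dedieu and Smale [8] for Newton continuation of polynomial systems, and the estimate in [6] for one particular step-size rule. Neither determines the worst case over $\mathcal S(\mu,\ell)$.

The eigenvalue in our example follows a stretched Hilbert curve. The underlying idea is Whitney's example [14] of a function that is not constant on an arc of critical points. See also Norton [10]. We need a rational version of that example, realized by matrices with controlled resolvents.

### Section 1.3. A Lower Bound for Other Algorithms.

One may hope to do better by leaving the neighborhood (2), or by using predictors of higher order. Beltrán and Shub [5, Problem 2] raise the latter possibility for polynomial systems. The following model allows both.

**Definition 3.** A *query algorithm* is given $n,\mu,\ell$ and $\zeta_0$. In one query it chooses $t$, nonzero $\omega$ and $x$, and a vector $g$. It then receives one of the following, at its choice:

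1. the product $P_t(\omega)g$ or $P_t(\omega)^*g$,
2. the solution set of $P_t(\omega)y=g$ or of $P_t(\omega)^*y=g$,
3. the solution set of (1), or of (1) with right-hand side $g$.

Queries may be adaptive, and all other computation is exact and free. The algorithm *succeeds* if its output $\omega$ satisfies $d_R(\omega,\omega_1)\le1/\mu$.

**Theorem 2.** *Let $\mu\ge C$ and $\mu^2\ell\ge C$. There is a size $n\le\mu^2$ for which the following holds. Consider an algorithm that makes at most $q$ queries on the paths of size $n$ in $\mathcal S(\mu,\ell)$.*

1. *If it is deterministic and always succeeds, then $q\ge c\,\Phi(\mu,\ell)$.*
2. *If it is randomized and succeeds on each path with probability at least $2/3$, then $q\ge c\,\Phi(\mu,\ell)/\log\mu$.*

*Both bounds hold even if $B_0=B_1$ and $A_1-A_0$ are known, and the latter has one nonzero entry.*

Newton's method on a uniform subdivision succeeds with $\lceil C\mu^2\ell\rceil$ queries (see Section 2.4). So in the range of Corollary 1 it is optimal, up to a constant, among deterministic query algorithms. Theorem 2 concerns the continuation of a prescribed eigenvalue, and it counts queries rather than arithmetic operations.

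The proof uses two known techniques. One is the resisting oracle for linear queries, as in Nemirovsky [9]. The other is the relative entropy bound for a signal hidden in Gaussian noise, as in [1] and, for eigenvectors, [13]. Our contribution is a well-conditioned family of segments to which they apply.

### Section 1.4. An Improved Upper Bound.

The restriction on $\ell$ in Corollary 1 cannot simply be replaced by $\ell\le1$.

**Theorem 3.** *For $\mu$ large enough, depending only on $\delta$,*
$$p(\mu,1)\le \frac{C\mu^2}{(\log\log\mu)^{1/9}}.$$
*For paths in $\mathcal S(\mu,1)$ such that the $n\times2n$ matrix $(A_1-A_0,\ B_1-B_0)$ has rank at most $r$, the bound improves to $C\mu^2(\log\mu)^{-1/(18r+48)}$, for $\mu$ large depending on $\delta$ and $r$.*

Thus for $\ell=1$ the bound of [7] can be divided by a quantity tending to infinity, but by no more than $C\log^3\mu$. We do not determine the exact order of this gain. It comes from a finite-scale form of the planar Morse–Sard theorem at regularity $C^{1,1}$. See Bates [4] for that theorem and Yomdin [15] for the study of near-critical values.

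Section 2.1 builds the rational function behind both lower bounds. Sections 2.2, 2.3 and 2.4 prove Theorems 1, 2 and 3 respectively.

## 2. Proofs of Theorems.

### Section 2.1. A rational function that increases slowly along a long curve.

Let $m$ be a large integer, and put
$$R=2^m,\qquad M=m^3,\qquad w=\frac1{MR}.$$
The letter $i$ always denotes $\sqrt{-1}$, and $^T$ is transposition without conjugation.

**Proposition 1.** *There are a diagonal matrix $D$ of size at most $CmR^2$ with $\|D\|\le2$, vectors $a,b$, and a holomorphic function $\Lambda$ on*
$$\Omega=\{\sigma\in\mathbb C:\operatorname{dist}(\sigma,[0,MR^2])<cM\}$$
*with the following properties. For $\sigma,\sigma'\in\Omega$ and $\lambda=\Lambda(\sigma)$,*

1. *$|\lambda|\le\frac12$, $\ |\Lambda'|\le Cw$, $\ |\Lambda''|\le Cw/M$, and $|\Lambda(\sigma)-\Lambda(\sigma')|\ge cw\min(|\sigma-\sigma'|,M)$,*
2. *$a^T(\lambda-D)^{-1}b=w^2\sigma$,*
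3. *$\|(\lambda-D)^{-1}\|\le C/w$, $\ \|a^T(\lambda-D)^{-1}\|\le C$, and $\|(\lambda-D)^{-2}b\|\le C$.*

It follows that $|\Lambda'|\ge cw$, and that $\|a\|$, $\|b\|$ and $\|(\lambda-D)^{-1}b\|$ are at most $C$. The proof takes four lemmas.

**Lemma 1.** *There is a 1-Lipschitz map $H:\mathbb R\to\mathbb C$, with $|H|\le43R$, which on $[-20,R^2+20]$ runs at unit speed along a simple polygonal arc whose edges are horizontal or vertical and longer than 20. For $s,s'$ in this interval and $d=|H(s)-H(s')|$,*
$$d\ge\min(|s-s'|/2,\,20),\qquad |s-s'|\le2d+m^2d^2.$$

*Proof.* The Hilbert ordering of $\{0,\dots,R-1\}^2$ moves between adjacent points and visits the points of each dyadic block consecutively. We stretch this grid. If $2^v$ is the largest power of 2 dividing $j$, place the grid lines numbered $j-1$ and $j$ at distance $20(1+2^v/m)$. Do this in both directions, starting from the origin.

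A dyadic block of $2^l\times2^l$ points now has side
$$20\left(2^l-1+l2^{l-1}/m\right)\le30\cdot2^l.$$
The total length of its grid edges is therefore at most $60\cdot4^l$. Join the points in Hilbert order. The resulting arc has length at least $20(R^2-1)$. Parametrize it by arclength starting at $-20$, and extend the parametrization by constants.

Take two distinct vertices, and let $l$ be the level of the smallest block containing both. One of the two middle gaps of that block separates them, so their distance is at least $10\cdot2^l/m$. The arc between them has length at most $60\cdot4^l$. This is at most $m^2$ times their squared distance.

Now take any two points of the arc, at distance $d$. If both are interior to parallel edges, translate them together along these edges until one is a vertex. Since $s-s'$ is affine in the displacement, we can choose the direction so that $|s-s'|$ does not decrease.

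After this, a point that is not a vertex can be moved along its edge to a vertex, by at most $d$ and without increasing the distance to the other point. This is because the other point's coordinate in that direction lies on a grid line. Thus $|s-s'|\le2d+m^2d^2$. If $d<20$, the two vertices obtained coincide, and $|s-s'|\le2d$. □

Write $\Omega(\rho)=\{s\in\mathbb C:\operatorname{dist}(s,[0,R^2])<\rho\}$, and define the entire function
$$\Gamma(s)=\pi^{-1/2}\int_{\mathbb R}H(v)e^{-(s-v)^2}dv.$$

**Lemma 2.** *There is an absolute $\rho\in(0,1)$ such that on $\Omega(\rho)$ we have $|\Gamma|\le50R$, $|\Gamma'|\le2$, and*
$$|\Gamma(s)-\Gamma(s')|\ge\min(|s-s'|/2,\,1),\qquad |s-s'|\le Cm^2(1+|\Gamma(s)-\Gamma(s')|)^2.$$

*Proof.* On the real line $|\Gamma-H|\le\pi^{-1/2}$ and $|\Gamma'|\le1$. Also $|\Gamma''|\le C$ for $|\operatorname{Im}s|\le1$. So for small $\rho$ we have $|\Gamma'|\le2$ and $|\Gamma(s)-H(\operatorname{Re}s)|\le1$. With Lemma 1, this gives every assertion except the lower bound when $|\operatorname{Re}(s-s')|\le6$.

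Within distance 10 of $\operatorname{Re}s$, the derivative $H'$ takes one value or two perpendicular values. Hence $\operatorname{Re}(uH')\ge1/\sqrt2$ there, for some $u$ of modulus 1. The Gaussian tail beyond 4 is less than $10^{-7}$, so $\operatorname{Re}(u\Gamma')\ge0.7$ at real points within distance 6 of $\operatorname{Re}s$. For small $\rho$ we obtain $\operatorname{Re}(u\Gamma')\ge1/2$ on $[s,s']$, and we integrate. □

Put $\Gamma_j=\Gamma(j)$ for $j=0,\dots,R^2$, and $h(z)=1+\min_j|z-\Gamma_j|$.

**Lemma 3.** *There is a Lipschitz function $g:\mathbb C\to\mathbb C$, supported in $|z|\le200R$, such that $g=\Gamma^{-1}$ on $\Gamma(\Omega(\rho/2))$ and $|\nabla g|\le Cm^2h$ almost everywhere.*

*Proof.* By Lemma 2, $|j-l|\le E|\Gamma_j-\Gamma_l|^2$ with $E=Cm^2$. Let
$$g_0(z)=\min_j\left(j+4E|z-\Gamma_j|^2\right).$$
Suppose that $j$ attains the minimum and that $\Gamma_l$ is nearest to $z$, at distance $d$. Then
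$$4E|z-\Gamma_j|^2\le l-j+4Ed^2\le2E|z-\Gamma_j|^2+6Ed^2,$$
so $|z-\Gamma_j|\le\sqrt3\,d$. It follows that $g_0(\Gamma_l)=l$ and $|\nabla g_0|\le CEh$. In particular $|g_0-\Gamma^{-1}|\le CE$ on $\Gamma(\Omega(\rho))$.

Since $|(\Gamma^{-1})'|\le2$, there is a cutoff $\psi$ with $0\le\psi\le1$ and $|\nabla\psi|\le C$, equal to 1 on $\Gamma(\Omega(\rho/2))$ and compactly supported in $\Gamma(\Omega(\rho))$. The function $\psi\Gamma^{-1}+(1-\psi)g_0$ satisfies the gradient bound. Finally we cut it off radially between $100R$ and $200R$. In that annulus $g_0\le CER^2$ and $h\ge50R$, so the bound is preserved. □

**Lemma 4.** *There is a rational function $G(z)=\sum_j\nu_j/(z-p_j)$, with at most $CmR^2$ terms and $|p_j|\le200R$, such that for $z\in\Gamma(\Omega(\rho/4))$*
$$|G(z)-\Gamma^{-1}(z)|\le\frac{Cm^2}{R},\qquad h(p_j)\le C|z-p_j|,\qquad \sum_j\frac{|\nu_j|}{h(p_j)|z-p_j|^2}\le CM.$$

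*Proof.* Let $Y=\{|p|\le200R\}\setminus\Gamma(\Omega(\rho/2))$. For $z$ as in the statement and $p\in Y$, Koebe's quarter theorem gives $|z-p|\ge\rho/32$. Hence $h(p)\le C|z-p|$.

The measure $d\nu=\pi^{-1}\bar\partial g\,dA$ is carried by $Y$. The Cauchy–Pompeiu formula and Lemma 3 give
$$\Gamma^{-1}(z)=\int_Y\frac{d\nu(p)}{z-p},\qquad \int_Y\frac{|d\nu(p)|}{h(p)|z-p|^2}\le Cm^2\int_Y\frac{dA(p)}{|z-p|^2}\le Cm^3. \tag{3}$$
Also $|\nu|(Y)\le Cm^2R^3$.

Cut $Y$ into at most $CR^2$ pieces of diameter at most $\rho/64$, and choose a point $p_*$ in each. On one piece, the moments $\int(p-p_*)^l\,d\nu$ for $l<4m$, divided by the total variation, form a vector in the convex hull of the vectors
$$\big(u(p-p_*)^l\big)_{l<4m},\qquad |u|=1,\quad p\text{ in the closure of the piece}.$$
By Carathéodory's theorem, we can replace $\nu$ on the piece by at most $8m+1$ point masses, with the same moments and no larger total variation.

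Expanding $1/(z-p)$ about $p_*$ shows that the first integral in (3) changes by at most $C2^{-4m}|\nu|(Y)\le Cm^2/R$. The integrand of the second varies by a bounded factor on each piece. □

*Proof of Proposition 1.* As $m\to\infty$, $G\circ\Gamma-\mathrm{id}$ tends uniformly to 0 on $\Omega(\rho/4)$. By Rouché's theorem, $G\circ\Gamma$ has a holomorphic right inverse $\varphi$ on $\Omega(\rho/8)$ with $\varphi-\mathrm{id}\to0$. Cauchy's estimates give $\varphi'\to1$ on $\Omega(\rho/16)$. For $\sigma/M\in\Omega(\rho/32)$ put
$$\Lambda(\sigma)=\frac{\Gamma(\varphi(\sigma/M))}{100R}.$$
Property 1 follows from Lemma 2 and Cauchy's estimates.

Discard the terms with $\nu_j=0$, and set
$$D=\operatorname{diag}\Big(\frac{p_j}{100R}\Big),\qquad a_j=\frac1R\Big(\frac{|\nu_j|}{Mh(p_j)}\Big)^{1/2},\qquad b_j=\frac{\nu_j}{100MR^3a_j}.$$
With $z=100R\lambda$ we have $a^T(\lambda-D)^{-1}b=G(z)/(MR^2)=w^2\sigma$. Finally $\|(\lambda-D)^{-1}\|\le CR$, and
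$$\|a^T(\lambda-D)^{-1}\|^2\le\frac CM\sum_j\frac{|\nu_j|}{h(p_j)|z-p_j|^2},\qquad \|(\lambda-D)^{-2}b\|^2\le\frac CM\sum_j\frac{|\nu_j|h(p_j)}{|z-p_j|^4}.$$
Both right-hand sides are bounded, by Lemma 4. □

### Section 2.2. A Lower Bound for Newton Path-Following.

We construct segments depending on a matrix $U$. Theorem 1 uses only $U=0$. For Theorem 2 we also need matrices $U$ that capture the eigenvalue partway along the curve.

Let $N$ be an integer with $N_0\le N\le MR^2$, where $N_0$ is a large absolute constant. For $l=0,\dots,N$ put
$$q_l^\pm=\Lambda(l\pm i),\qquad f_l^\pm=\Lambda'(l\pm i),\qquad Q^\pm=\operatorname{diag}(q_l^\pm).$$
Let $L\ge1$ be an absolute constant, to be fixed in the proof of Theorem 1. In block coordinates $x=(\xi,u,v^+,v^-)$ define
$$A_t=\begin{pmatrix}-tNw^2&a^T&0&L^{-1}(f^-)^T\\ b&D&0&0\\ Lwf^+&0&Q^+&0\\ 0&0&wU&Q^-\end{pmatrix},\qquad B_t=B=\operatorname{diag}(0,I,I,I). \tag{4}$$

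For $\lambda=\Lambda(\sigma)$ we write
$$K^\pm(\sigma)=w(\lambda-Q^\pm)^{-1},\qquad k^\pm(\sigma)=(\lambda-Q^\pm)^{-1}f^\pm.$$
By Proposition 1, the vector
$$x(\sigma)=\big(1,\ (\lambda-D)^{-1}b,\ Lwk^+,\ LwK^-Uk^+\big) \tag{5}$$
satisfies $(A_t-\lambda B)x(\sigma)=0$ exactly when
$$\chi(\sigma):=\sigma+(k^-)^TUk^+=\tau,\qquad\text{where }\tau=tN.$$

The capture is modelled on the equation $y+6i/(y^2+1)=s$.

**Lemma 5.** *For real $s$, the cubic $(y-s)(y^2+1)+6i$ has a continuous simple root $y_0(s)$ in the lower half-plane such that*
$$y_0(s)-s\to0\quad(s\to-\infty),\qquad y_0(s)\to-i\quad(s\to+\infty).$$
*For some $\rho_1\in(0,\frac12)$, this root stays at distance at least $2\rho_1$ from all the points $l\pm i$, $l\in\mathbb Z$, other than $-i$.*

*Proof.* The discriminant is $968-8s^2-4s^4+24is(s^2+9)$, which does not vanish for real $s$. No root is real. At $s=0$ the roots are $2i$ and $\pm\sqrt2-i$. So there are two continuous branches in the lower half-plane. At either end of the real line, one of them is $s+o(1)$ and the other tends to $-i$.

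Let $y_0$ be the branch asymptotic to $s$ at $-\infty$. Then $-\overline{y_0(-s)}$ is also a lower branch. It differs from $y_0$ at $s=0$, and it is asymptotic to $s$ at $+\infty$. Therefore $y_0\to-i$ at $+\infty$.

For a nonzero integer $l$, the imaginary part of $y+6i/(y^2+1)$ at $y=l-i$ is $-1+6/(l^2+4)\ne0$. So $y_0$ avoids these points, and its limits at $\pm\infty$ make the distance uniform. □

Let $e_0,\dots,e_N$ be the coordinate vectors of $\mathbb C^{N+1}$. For a matrix $X$ put
$$|X|_*=\max|(h^-)^TXh^+|,$$
where $h^\pm$ ranges over the vectors $e_l$ and $k^\pm(l)$, $0\le l\le N$.

**Definition 4.** Let $\eta$ be a small absolute constant. Suppose that $\|U\|\le1/w$ and $Uk^+(0)=0$. We call $U$ *free* if $|U|_*\le\eta$. We say that $U$ has a *trap at $j$* if $N/4\le j\le N/2$ and $|U-6i\,e_je_j^T|_*\le\eta$.

From now on $U$ is free or has a trap. For $0\le\tau\le N$, let $\mathbb D_\tau$ be the disc of radius $\rho_1$ centered at $\tau$ in the free case, and at $j+y_0(\tau-j)$ in the trap case. These discs lie within bounded distance of $[0,N]$, hence in $\Omega$. They stay at distance at least $\rho_1$ from all the points $l\pm i$, except $j-i$ in the trap case.

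In the trap case we put $\varepsilon=\min(1,|\sigma-j+i|)$, and we obtain $K^-_\circ,k^-_\circ$ from $K^-,k^-$ by replacing the $j$-th entry by 0. In the free case $\varepsilon=1$ and nothing is replaced.

**Lemma 6.** *Let $\sigma\in\mathbb D_\tau$ with $\varepsilon>0$.*

1. *The norms $\|K^+\|_F$, $\|K^-_\circ\|_F$, $\|k^+\|$, $\|k^-_\circ\|$ are at most $C$. The replaced entries have modulus at most $C/\varepsilon$.*
2. *For every matrix $X$, we have $|(h^-)^TXh^+|\le C|X|_*$ whenever $h^-\in\{e_l,k^-_\circ,K^-k^-_\circ\}$ and $h^+\in\{e_{l'},k^+,K^+k^+\}$.*
3. *$|k_l^\pm(\sigma)-(\sigma-l\mp i)^{-1}|\le C/M$ for every $l$.*

*Proof.* For 1, note that $|k_l^\pm|\le C|K^\pm_{ll}|$. By Proposition 1, the indices with $|\sigma-l|\le2M$ satisfy $|K^\pm_{ll}|\le C/|\sigma-l\mp i|$. Apart from the replaced entry, their squares have a bounded sum.

Divide the other indices into residue classes modulo $M$. Within a class, the points $q_l^\pm$ lie in the unit disc, at distance at least $c/R$ from each other and from $\lambda$. Counting them in dyadic annuli about $\lambda$ bounds the contribution of the class to the squared norm by $Cw^2R^2\log R\le Cm/M^2$. All classes together contribute at most $Cm/M$.

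For 2, let $l_0$ be the integer in $[0,N]$ nearest to $\sigma$. Then
$$|k_l^\pm(\sigma)-k_l^\pm(l_0)|\le C|K^\pm_{ll}(\sigma)|\,|K^\pm_{ll}(l_0)|.$$
The free case of 1 applies at $l_0$. By Cauchy–Schwarz, the vectors $k^+-k^+(l_0)$, $k^-_\circ-k^-(l_0)$, $K^+k^+$ and $K^-k^-_\circ$ therefore have bounded $\ell^1$ norm. Assertion 2 follows by bilinearity.

For 3, put $p=l\pm i$. If $|\sigma-p|\le M$, use Taylor's formula at $p$ and the first part of Proposition 1. Otherwise both terms are at most $C/M$. □

In particular $|X|_*\le C\|X\|$ for every $X$.

**Lemma 7.** *There is a continuous solution $\sigma(\tau)\in\mathbb D_\tau$ of $\chi(\sigma)=\tau$, for $0\le\tau\le N$, with $\sigma(0)=0$. Along it $\varepsilon>0$ and $|\chi'|\ge c/\varepsilon^2$.*

*Proof.* In the free case $|\chi(\sigma)-\sigma|\le C\eta$ on $\mathbb D_\tau$, and $\chi(0)=0$. The result follows from Rouché's theorem and Cauchy's estimate.

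In the trap case put $y=\sigma-j$, $s=\tau-j$, $s_+=\max(1,s)$ and $\phi(y)=(y+i)/(y-i)$. On our discs $\operatorname{Im}y\le\frac12$, so $c\varepsilon\le|\phi|\le C\varepsilon$. Consider the holomorphic functions
$$\Psi(y)=\phi(y)\big(\chi(j+y)-\tau\big),\qquad \Psi_0(y)=\phi(y)(y-s)+\frac{6i}{(y-i)^2}.$$
Lemma 6 gives
$$\Big|(k^-)^TUk^+-\frac{6i}{y^2+1}\Big|\le\frac{C(\eta+1/M)}{\varepsilon},$$
and hence $|\Psi-\Psi_0|\le C(\eta+1/M)$.

On the disc $|\Psi_0|\le Cs_+$. At its center $\Psi_0$ vanishes and $|\Psi_0'|\ge cs_+$. Indeed, $\Psi_0'(y_0(s))/s_+$ is continuous and nonzero, with limits $1$ at $-\infty$ and $-\phi'(-i)\ne0$ at $+\infty$.

Take $\eta$ small and $m$ large. By Cauchy's estimates and Rouché's theorem, $\Psi$ has exactly one zero in a concentric disc of small absolute radius, and $|\Psi'|\ge cs_+$ at this zero. The zero depends continuously on $\tau$.

If it satisfies $|y+i|<1$, then $|6i/(y-i)^2|\ge2/3$, which forces $|\phi(y)(y-s)|\ge1/2$. So in all cases $\varepsilon s_+\ge c$. Consequently $\varepsilon>0$, $\chi=\tau$, and
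$$|\chi'|=|\Psi'/\phi|\ge cs_+/\varepsilon\ge c/\varepsilon^2.$$
At $\tau=0$, the point $y=-j$ is a zero because $Uk^+(0)=0$. It lies in the small disc because $j\ge N_0/4$ is large. □

**Lemma 8.** *Along this solution, the condition number of the eigenpair $((\lambda,1),x(\sigma))$ is at most $C/w$, where $C$ depends only on $L$.*

*Proof.* Write
$$A_t=\begin{pmatrix}-\tau w^2&\mathbf a^T\\ \mathbf b&\mathbf D\end{pmatrix},\qquad S=(\lambda-\mathbf D)^{-1},$$
so that $x=(1,S\mathbf b)$. The diagonal blocks of $S$ are $(\lambda-D)^{-1}$, $K^+/w$ and $K^-/w$. Its only other nonzero block is $K^-UK^+/w$. Thus
$$S^2\mathbf b=\big((\lambda-D)^{-2}b,\ \ LK^+k^+,\ \ LK^-UK^+k^++L(K^-)^2Uk^+\big),$$
$$\mathbf a^TS=\big(a^T(\lambda-D)^{-1},\ \ L^{-1}(k^-)^TUK^+,\ \ L^{-1}(k^-)^T\big).$$

Let $\Pi$ set the coordinate $v_j^-$ to 0 in the trap case, and let $\Pi=I$ in the free case. We have $|U|_*\le C$. By Lemma 6, the entries of $U$, $Uk^+$, $UK^+k^+$ and $(k^-_\circ)^TU$ are bounded. Together with the Frobenius bounds of that lemma and Proposition 1, this gives
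$$\|\Pi S\|\le C/w,\qquad \|\Pi S^2\mathbf b\|+\|\mathbf a^T\Pi S\|\le C,\qquad \|x\|+\|\mathbf a^TS\|\le C/\varepsilon.$$
Differentiating $\mathbf a^TS\mathbf b=w^2\chi$ and using Lemma 7, we get
$$|\mathbf a^TS^2\mathbf b|=w^2|\chi'/\Lambda'|\ge cw/\varepsilon^2.$$
By Lemma 6 again,
$$|\mathbf a^T\Pi S^2\mathbf b|=\big|-w^2/\Lambda'+w(k^-_\circ)^TUK^+k^++w(K^-k^-_\circ)^TUk^+\big|\le Cw.$$

Given a unit vector $g=(g_0,g_1)$, we solve $(A_t-\lambda B)(0,\dot y)-\dot\lambda Bx=g$ by
$$\dot\lambda=-\frac{g_0+\mathbf a^TSg_1}{\mathbf a^TS^2\mathbf b},\qquad \dot y=-Sg_1-\dot\lambda S^2\mathbf b.$$
The estimates above give $|\dot\lambda|\le C\varepsilon/w$, $\|\Pi\dot y\|\le C/w$ and $|\mathbf a^T\Pi\dot y|\le C$. The remaining coordinate of $\dot y$, if there is one, occurs in the equation $\mathbf a^T\dot y=g_0$ with coefficient $f_j^-/L$. So it is also at most $C/w$. Altogether
$$|\dot\lambda|\,\|x\|+\|\dot y\|\le C/w.$$

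Put $\omega=(\lambda,1)$. At the unit representatives of the eigenpair, $DF_t$ maps $\big((\dot\lambda\|x\|,0),\ \|\omega\|(0,\dot y)\big)$ to $g$. Projecting this vector onto $\omega^\perp\times x^\perp$ does not change its image. Hence $J$ is invertible and $\|J^{-1}\|\le C/w$. □

**Choice of the parameters.** We have $\|f^\pm\|\le Cw\sqrt N\le C$ and $\|wU\|\le1$, so the matrices (4) have bounded norm. Divide both by a constant so that condition 1 of Definition 1 holds. This changes neither the eigenpairs, nor Newton's map, nor $\gamma$. The length is then at most $Nw^2$, and the condition number is at most $C_0/w$ for a constant $C_0\ge1$.

Given $\mu$ and $\ell$, take the largest $m$ with $C_0m^32^m\le\mu$, and let
$$N=\min\left(MR^2,\lfloor\ell/w^2\rfloor\right).$$
Then $1/\mu\le w\le C/\mu$ and $N\ge c\Phi(\mu,\ell)$. Under the hypotheses of Theorems 1 and 2, both $m$ and $N$ are as large as we need. All our paths belong to $\mathcal S(\mu,\ell)$, and their size is at most $CMR^2\le\mu^2$. By (5), they have the same initial eigenpair.

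*Proof of Theorem 1.* Take $U=0$, so that $\sigma(\tau)=\tau$. In this proof the constants $c,C$ do not depend on $L$, provided $m$ is so large that $Lw\le1$. In particular $\|x(\tau)\|\le C$.

We first bound $\gamma$ from below. Let $l$ be the integer nearest to $\tau$, and let $e$ be the coordinate vector of $v_l^-$. Take the unit vectors $\omega$ and $\omega'$ positively proportional to $(\lambda,1)$ and $(1,-\bar\lambda)$. Then $D^2F_t((\omega',0),(0,e))=P_t(\omega')e$. The eigenvector has $v^-=0$, so row $v_l^-$ of the equation $J(\dot\omega,\dot x)=P_t(\omega')e$ gives
$$|\dot v_l^-|=\frac{|1+\bar\lambda q_l^-|}{|q_l^--\lambda|}\ge\frac cw.$$
Thus $\gamma\ge c/w$ along the path. Since the eigenvalue path has length at least $cwN$, this also proves $\int\gamma\|\dot\zeta_t\|\,dt\ge cN$.

Consequently, a point satisfying (2) at time $\tau/N$ has a representative $((\lambda,1),x)$, with first coordinate of $x$ equal to 1, such that
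$$|\lambda-\Lambda(\tau)|+\|x-x(\tau)\|\le Cw. \tag{6}$$
Suppose that its Newton image at time $\hat\tau/N$ also satisfies (2), with corresponding representative $((\hat\lambda,1),\hat x)$. Put $\Delta=|\hat\lambda-\lambda|\le2$. We claim that $\Delta\le Cw$.

In (1) we have $x+\dot x=\xi\hat x$ for a scalar $\xi$, and $|\xi|\ge\|x\|/\|\hat x\|\ge c$. Also $\dot\omega=(\dot\alpha,\dot\beta)$ has norm at most $C\Delta$, because $\dot\omega\perp(\lambda,1)$ and $|1+\bar\lambda\hat\lambda|\ge\frac12$. Let $l$ now be the integer nearest to $\hat\tau$. Row $v_l^+$ of (1) reads
$$\xi\left[(q_l^+-\lambda)\hat v_l^++Lwf_l^+\right]+(\dot\beta q_l^+-\dot\alpha)v_l^++\dot\beta Lwf_l^+=0. \tag{7}$$

We have $|q_l^+-\hat\lambda|\le Cw$. If $\Delta/w$ exceeds a suitable constant, then $|q_l^+-\lambda|$ and $|q_l^+-\Lambda(\tau)|$ are both at least $\Delta/2$. From (5), (6) and the third part of Lemma 6,
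$$|v_l^+|\le CLw^2/\Delta+Cw,\qquad |\hat v_l^+|\ge(L/2-C)w.$$
Substitution in (7) gives
$$(L/2-C)\Delta w\le CLw^2+C\Delta w.$$
We fix $L$ large enough, and the claim follows.

Therefore $|\Lambda(\hat\tau)-\Lambda(\tau)|\le Cw$. Proposition 1 gives $\min(|\hat\tau-\tau|,M)\le C$, so $|\hat\tau-\tau|\le C$ for large $m$. As $\tau$ must go from 0 to $N$, at least $cN$ steps are needed. □

**Remark.** When $\mu\ell\ge C$, the example can be given the divide-and-conquer form suggested in [7, Section 1.6]. Put $\ell_0=Nw^2$, which is then at least $w$. Let $e$ be the coordinate vector of $\xi$, and replace (4) by
$$\begin{pmatrix}A_0&-t\ell_0e\\-t\ell_0e^T&\ell_0\end{pmatrix},\qquad\begin{pmatrix}B&0\\0&0\end{pmatrix}.$$
The initial pair is the block diagonal part of the final pair. The new eigenvector coordinate is $t\xi$, and now $\tau=t^2N$. In Lemma 8, the extra unknown is at most $1/\ell_0\le1/w$, and $g_0$ changes by at most 1. The rows and columns indexed by $v^\pm$ only gain a zero. So the lower bounds of Theorems 1 and 2 hold for these homotopies, with the same proofs.

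### Section 2.3. A Lower Bound for Other Algorithms.

We use the family (4) and reveal everything except $U$. By Lemma 7, the final eigenvalue is $\Lambda(N+O(1))$ if $U$ is free, and $\Lambda(j+O(1))$ if $U$ has a trap at $j\le N/2$. These two kinds of endpoints are at distance at least $cw\min(N,M)>2/\mu$. A successful output therefore decides whether $U$ is free or has a trap.

**Lemma 9.** *Each query can be answered from at most five products of $U$ or $U^*$ with a vector.*

*Proof.* A query of type 1 needs one product. For the others, note that the $q_l^+$ are distinct, as are the $q_l^-$. So each of $\beta Q^\pm-\alpha$ has a kernel of dimension at most 1.

The rows $v^+$ of $P_t(\omega)y=g$ do not involve $U$. They force the $v^+$ block of every solution into the preimage under $\beta Q^+-\alpha$ of $\operatorname{span}(f^+,g^+)$, where $g^+$ is the $v^+$ block of $g$. This is a known subspace of dimension at most 3. The values of $U$ on it determine the solution set. For the adjoint system, argue in the same way with the columns $v^-$ and with $U^*$.

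In a query of type 3, the one-dimensional unknown $\dot\omega$ adds one known vector to the span. One more product gives $Uv^+$ for the chosen $x$. □

*Proof of Theorem 2.* We write $\Pi_V$ for the orthogonal projection onto a subspace $V$. There are at least $N/5$ integers $j$ in $[N/4,N/2]$.

1. Run the algorithm with $U=0$, answering its queries by Lemma 9. Let $V$ be spanned by $k^+(0)$ and the vectors multiplied by $U$. Let $W$ be spanned by the vectors multiplied by $U^*$. Then
$$\sum_j\left(\|\Pi_Ve_j\|^2+\|\Pi_We_j\|^2\right)=\dim V+\dim W\le5q+1.$$
Choose $j\in[N/4,N/2]$ whose term is at most $5(5q+1)/N$, and put
$$U=6i\,(I-\Pi_W)e_je_j^T(I-\Pi_V).$$
This matrix gives the same answers as 0. It satisfies $Uk^+(0)=0$, $\|U\|\le6$ and
$$|U-6i\,e_je_j^T|_*\le C\sqrt{(q+1)/N}.$$
If $q\le cN$, then $U$ has a trap at $j$. The algorithm has the same output for $U$ and for 0, so it fails on one of them.

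2. Let $X_0$ have independent centered complex Gaussian entries of variance $\kappa^2=c_1/\log N$, with $c_1$ small. For $j\in[N/4,N/2]$ put $X_j=X_0+6i\,e_je_j^T$. Let $\Pi_0$ be the orthogonal projection onto $k^+(0)^\perp$. We compare the inputs $U=X_0\Pi_0$ and $U=X_j\Pi_0$.

The number $|X_0\Pi_0|_*$ is the largest modulus of $(2N+2)^2$ Gaussians of variance at most $C\kappa^2$. Also $\mathbb E\|X_0\|\le C\sqrt N\le C/(w\sqrt M)$. By a union bound and Markov's inequality, with probability at least $0.99$,
$$|X_0\Pi_0|_*\le\eta/2,\qquad \|X_0\|\le1/(2w).$$
The third part of Lemma 6 gives
$$\|e_je_j^T(I-\Pi_0)\|=\frac{|k_j^+(0)|}{\|k^+(0)\|}\le C(1/N+1/M).$$
On the event above, therefore, $X_0\Pi_0$ is free and $X_j\Pi_0$ has a trap at $j$.

Stop the algorithm after $q$ queries on every input. By Lemma 9, it can be simulated with at most $5q$ products by the hidden matrix $X$ or by $X^*$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the resulting transcript, including the algorithm's random choices, for $X=X_0$ and $X=X_j$. The decision "free" has probability at least $0.66$ under $\mathbb P_0$ and at most $0.35$ under $\mathbb P_j$. Pinsker's inequality then bounds the relative entropy:
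$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge0.18.$$

Each product is a list of linear measurements of $X$. Orthonormalize these measurements for the Frobenius product as they occur, discarding dependent ones. Given the past, each new measurement is Gaussian of variance $\kappa^2$ under either law. Its two means differ by the corresponding coefficient of $6i\,e_je_j^T$.

Let $V$ and $W$ be the spans of the vectors multiplied by $X$ and by $X^*$. The unmeasured component of $e_je_j^T$ is $(I-\Pi_W)e_je_j^T(I-\Pi_V)$. So its measured component has squared norm at most $\|\Pi_Ve_j\|^2+\|\Pi_We_j\|^2$. The chain rule for relative entropy yields
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{36}{\kappa^2}\,\mathbb E_0\left(\|\Pi_Ve_j\|^2+\|\Pi_We_j\|^2\right).$$
Summing over $j$, we obtain $0.18\,N/5\le180\,q/\kappa^2$. Hence $q\ge cN/\log N\ge c\Phi/\log\mu$. □

### Section 2.4. An Improved Upper Bound.

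We return to an arbitrary path in $\mathcal S(\mu,\ell)$, with $\mu\ge1$. Here $\|P_t(\omega)\|\le\|\omega\|$, so $\|D^2F_t\|\le1$ and $\gamma\le\mu$. Put $\dot P=P_1-P_0$. Choose smooth unit representatives with $\dot\omega_t\perp\omega_t$ and $\dot x_t\perp x_t$. Then
$$P_t(\dot\omega_t)x_t+P_t(\omega_t)\dot x_t=-g_t,\qquad g_t:=\dot P(\omega_t)x_t, \tag{8}$$
and so $\|\dot\zeta_t\|\le\mu\ell$.

Bilinearity makes the Newton error a product of the errors in the two factors.

**Lemma 10.** *Suppose that $d_R(z,\zeta_t)+\ell|s-t|\le c/\mu$. Let $d_1,d_2$ be the distances from $z$ to $\zeta_s$ in the two factors, and suppose $d_1,d_2\le1$. Then $N_s(z)$ is defined and*
$$d_R(N_s(z),\zeta_s)\le C\mu d_1d_2.$$

*Proof.* Let $z=(\omega,x)$ with unit representatives, and let $J_z=DF_s(z)|_{\omega^\perp\times x^\perp}$. In each factor, a unitary map within $d_R(z,\zeta_t)$ of the identity carries $\zeta_t$ to $z$. After this identification, $J_z$ differs from the restricted derivative of $F_t$ at $\zeta_t$ by at most $C(d_R(z,\zeta_t)+\ell|s-t|)\le1/(2\mu)$. Thus $\|J_z^{-1}\|\le2\mu$.

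Represent $\zeta_s$ by $(\omega+\omega',x+x')$ with $\omega'\perp\omega$ and $x'\perp x$. Then $\|\omega'\|=\tan d_1$ and $\|x'\|=\tan d_2$. Expanding $F_s(\zeta_s)=0$ gives
$$N_s(z)-(\omega+\omega',x+x')=J_z^{-1}P_s(\omega')x',$$
which proves the estimate. □

On a uniform subdivision with $\ell(t_{j+1}-t_j)\le c\delta/\mu^2$, Lemma 10 keeps the error below $c\delta/\mu$ by induction. This recovers the upper bound of [7], in the form used in Corollary 1 and after Theorem 2. To improve it, we show that the eigenvalue path has length $o(\mu)$. The tool is the following elementary estimate of Morse–Sard type, whose exponent we have not optimized.

**Lemma 11.** *Let $\mu\ge C$. Suppose that a set $Z\subset[0,1]$ satisfies*
$$|s-t|\le E\,\big(d_R(\omega_s,\omega_t)+1/\mu\big)^2\qquad(s,t\in Z).$$
*Then $Z$ has outer measure at most $CE(\log\mu)^{-1/3}$.*

*Proof.* Two affine charts cover $\mathbb P(\mathbb C^2)$ by squares of side 2, on which $d_R$ is at most the Euclidean distance. We treat each square separately. Let $k=\lceil(\log\mu)^{1/3}\rceil$ and $l=\lfloor\log\mu/\log k\rfloor$. Subdivide squares repeatedly into $k^2$ equal children, down to level $l$. All these squares have side at least $1/\mu$. Call a square occupied if it contains some $\omega_t$ with $t\in Z$.

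Starting at the top, stop at a square if all its children are occupied. Otherwise pass to its occupied children.

In a stopped square of side $h$, any two children are joined by a chain of at most $2k$ adjacent occupied children. So the corresponding times lie in an interval of length $CEk(h/k)^2=CEh^2/k$. The stopped squares have disjoint interiors, and together they contribute at most $CE/k$.

At most $(k^2-1)^l$ squares of level $l$ are reached, and each contributes at most $CEk^{-2l}$. Their total is at most $CE\exp(-l/k^2)\le CE/k$. □

Let $T=(A_1-A_0,\ B_0-B_1)$, so that $g_t=T(\beta_tx_t,\alpha_tx_t)$.

**Lemma 12.** *Let $\ell=1$, $\mu\ge C$ and $0<\theta<\frac12$. Put $r_\theta=\min(\operatorname{rank}T,\,64/\theta^2)$. Then*
$$\int_0^1\|\dot\omega_t\|\,dt\le\mu\left(\theta+(C/\theta)^{2r_\theta+4}(\log\mu)^{-1/3}\right).$$

*Proof.* Call $t$ fast if $\|\dot\omega_t\|\ge\theta\mu$. Since $\|\dot\omega_t\|\le\mu$ always, it suffices to bound the measure of the fast times.

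As $\|T\|_F\le1$, at most $r_\theta$ singular values of $T$ exceed $\theta/8$. The image of the unit ball under $T$ is therefore covered by at most $(17/\theta)^{2r_\theta}$ sets of diameter at most $\theta/2$. We group the fast times according to the set containing $g_t$.

Let $s,t$ belong to one group. Choose a unit vector $y$ with $y^*P_s(\omega_s)=0$. Solving $J(\omega',x')=y$ at $\zeta_s$ gives $y^*P_s(\omega')x_s=1$ with $\|\omega'\|\le\mu$. Since $\omega_s^\perp$ is one-dimensional, (8) implies
$$|y^*g_s|=|y^*P_s(\dot\omega_s)x_s|\ge\|\dot\omega_s\|/\mu\ge\theta.$$
Hence $|y^*g_t|\ge\theta/2$.

Put $d=d_R(\omega_s,\omega_t)$, and suppose first that $d\le\theta^2/20$. Let $e=\dot\omega_t/\|\dot\omega_t\|$ and $f=\dot x_t/\|\dot\omega_t\|$, so that $\|f\|\le1/\theta$. The eigenvalue $\omega_s$ has a representative $\tilde\omega=\omega_t+he$, with $h\in\mathbb C$ and $|h|=\tan d\le\theta^2/12$. Put $\tilde x=x_t+hf$. By (8),
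$$\|P_t(\tilde\omega)\tilde x\|=\Big\|-\frac{h\,g_t}{\|\dot\omega_t\|}+h^2P_t(e)f\Big\|\le\frac{|h|}{\theta\mu}+\frac{|h|^2}\theta.$$
Also $\|\dot P(\tilde\omega)\tilde x-g_t\|\le3|h|/\theta\le\theta/4$, so $|y^*\dot P(\tilde\omega)\tilde x|\ge\theta/4$. The identity
$$0=y^*P_s(\tilde\omega)\tilde x=y^*P_t(\tilde\omega)\tilde x+(s-t)\,y^*\dot P(\tilde\omega)\tilde x$$
now gives $|s-t|\le4\theta^{-2}(|h|/\mu+|h|^2)$.

If $d>\theta^2/20$, we use $|s-t|\le1$. In both cases $|s-t|\le C\theta^{-4}(d+1/\mu)^2$. We apply Lemma 11 to each group and add the results. □

*Proof of Theorem 3.* Take $\theta=(\log\log\mu)^{-1/3}$ in general, and $\theta=(\log\mu)^{-1/(6r+16)}$ when $\operatorname{rank}T\le r$. For large $\mu$, Lemma 12 bounds the length of the eigenvalue path by $2\theta\mu$.

Let $\epsilon=c_2\theta^{2/3}$, with $c_2$ a small absolute constant. Cut $[0,1]$ into intervals of length at most $\theta^{-1/3}/\mu^2$, on each of which the eigenvalue travels at most $\epsilon/\mu$. The number of intervals needed is at most
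$$\theta^{1/3}\mu^2+2\theta\mu^2/\epsilon+1\le C\theta^{1/3}\mu^2.$$

We cross each interval $[t,t']$ in two steps. Suppose inductively that $d_R(z,\zeta_t)\le\epsilon/\mu$. Choose $s\in(t,t')$ so close to $t'$ that $d_R(\zeta_s,\zeta_{t'})\le\epsilon/\mu$. For large $\mu$, Lemma 10 applies to the step at $s$, with $d_1\le2\epsilon/\mu$ and $d_2\le2\theta^{-1/3}/\mu$. It gives
$$d_R(N_s(z),\zeta_s)\le C\epsilon\theta^{-1/3}/\mu=Cc_2\theta^{1/3}/\mu.$$
A second application gives
$$d_R(N_{t'}(N_s(z)),\zeta_{t'})\le Cc_2^2\theta^{2/3}/\mu\le\epsilon/\mu,$$
provided $c_2$ is small. This completes the induction.

All the errors are at most $C\theta^{1/3}/\mu$, and $\gamma\le\mu$. Hence (2) holds at every node when $\mu$ is large. The subdivision is admissible and has at most $C\theta^{1/3}\mu^2$ steps, which gives both bounds. □
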